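# Nonlinear feedback and the rank of the intervention-pattern matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perfect interventions identify a linear structural equation model on $p$ variables once the variables have distinct intervention patterns, which takes $\lceil\log_2 p\rceil$ intervention contexts. We ask what the patterns must satisfy when the model has both nonlinear mechanisms and feedback. We show that they must be linearly independent. Every linear relation among the patterns yields two contractive, piecewise linear models with independent noise that have the same distribution in every context performed, yet lie at total variation distance $1/5$ under another intervention. The optimal number of intervention contexts is exactly $p-1$, and choosing them adaptively does not help. Conversely, linear independence suffices for analytic models. For sparse graphs, Kruskal rank takes the place of rank. If the variables are angles rather than real numbers, all $2^p-1$ contexts are needed.

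## 1. Introduction

Gene regulation and cell signaling involve feedback loops and saturating responses. Such systems are modeled by structural equation models (SEMs) with cyclic graphs and nonlinear equations, and they are studied by perturbing some variables and measuring the rest [SPP+05, MH13, SLM+23]. Each choice of targets is a separate experiment, so one wants to know how few choices are enough.

Ouyang, Wang and Seigal [OWS26] record a design in a binary *intervention-pattern matrix* $B$, whose row $\mathbf b_i$ lists the contexts in which variable $i$ is left alone. For a linear acyclic SEM, they turn the covariance matrices into a *precision tensor*
$$T=\sum_i\omega_i\,\mathbf v_i\otimes\mathbf v_i\otimes\mathbf b_i .$$
By Kruskal's criterion [Kru77], this decomposition is unique when no two patterns are collinear. Hence one observational context and $\lceil\log_2p\rceil$ intervention contexts identify the model. They also give a nonlinear variant of their algorithm, and they point to feedback and nonlinearity to explain some missing edges in a signaling dataset.

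A logarithmic design has far more rows than columns, so its patterns satisfy many linear relations. The precision tensor is insensitive to these relations unless they involve just two patterns. Do the longer relations have a causal meaning?

We show that each of them is a blind spot for nonlinear feedback. If $\sum_i c_i\mathbf b_i=0$, then there are two different feedback systems on the support of $\mathbf c$ that the design cannot tell apart. This determines the last entry in the following table, which counts the intervention contexts needed in addition to the observational one.

| | acyclic | cyclic |
|---|---|---|
| linear | $\lceil\log_2p\rceil$ [OWS26] | $\lceil\log_2p\rceil$ (Proposition 3.1) |
| nonlinear | $\lceil\log_2p\rceil$, given faithfulness [EGS05, HEH13] | $p-1$ (Corollary 2.7) |

Thus neither feedback nor nonlinearity costs anything alone, while together they cost an exponential increase. The obstruction applies to every method, since the two systems have identical distributions. It needs no latent confounding and no multiple equilibria, and it persists when the graph is known.

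Section 2 states the results and compares them with earlier work. Section 3 writes interventional densities as principal minors. Section 4 constructs the indistinguishable models, and Section 5 proves the identifiability results. Section 6 treats angles.

## 2. Setup and main results

### 2.1. Directed graphs and structural equation models

Consider an SEM
$$x_i=f_i(\mathbf x_{-i},\epsilon_i),\qquad i\in[p]=\{1,\dots,p\},$$
with independent noise variables and continuous mechanisms that increase in their noise. We rescale each variable and each noise variable monotonically, so that $\mathbf x$ lies in $Q=(0,1)^p$ and each $\epsilon_i$ is uniform on $(0,1)$.

Solving for the noise gives $\epsilon_i=F_i(\mathbf x)$. Here $F_i$ is the distribution function of $x_i$ when all other variables are held fixed. For $J\subseteq[p]$, define $\Psi_J:Q\to Q$ by
$$\Psi_J(\mathbf x)_i=\begin{cases}F_i(\mathbf x)& i\in J,\\ x_i& i\notin J.\end{cases}$$

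**Definition 2.1.** A *model* is a continuous map $F:Q\to Q$ such that each $F_i$ is strictly increasing in $x_i$ and each $\Psi_J$ is a bijection. Its graph has an edge $\ell\to i$, for $\ell\ne i$, when $F_i$ depends on $x_\ell$.

Bijectivity says that the equations have a unique solution under every intervention, as in the simple SEMs of [BFPM21]. By invariance of domain, each $\Psi_J$ is a homeomorphism. After rescaling, the definition includes the linear Gaussian SEMs $\mathbf x=\Lambda\mathbf x+\boldsymbol\epsilon$ for which all principal minors of $\mathrm{Id}-\Lambda$ are nonzero.

A model is *contractive* if $\mathbf x\mapsto(f_i(\mathbf x_{-i},\epsilon_i))_i$ is a contraction in the $\ell_1$ norm, uniformly in $\boldsymbol\epsilon$. It is *analytic* if $F$ extends real-analytically to a neighborhood of $[0,1]^p$, with $\partial_iF_i(0)>0$ for all $i$.

### 2.2. Interventions

We index an intervention by the set $J$ of variables that it leaves alone.

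**Definition 2.2 (Perfect intervention).** The context $J$ keeps the equations with $i\in J$ and sets the other variables to independent uniform values. Its distribution $P_J$ is that of $\Psi_J^{-1}(\mathbf u)$, for $\mathbf u$ uniform on $Q$.

Since $\Psi_J^{-1}$ is continuous, two models have the same $P_J$ exactly when they agree for every fixed value of the targets. So nothing is gained by drawing the targets from other distributions.

**Definition 2.3.** A *design* is a list of contexts $J_1=[p],J_2,\dots,J_k$. Its *intervention-pattern matrix* $B\in\{0,1\}^{p\times k}$ has $B_{ij}=1$ when $i\in J_j$. The rows $\mathbf b_i$ are the *patterns*. The *Kruskal rank* of $B$ is the largest $m\le p$ such that every $m$ patterns are linearly independent. The design *identifies* a class of models if $P_{J_1},\dots,P_{J_k}$ determine $F$ within the class.

### 2.3. Identifiability

Our main result realizes any small linear function of the context as a total variation distance.

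**Theorem 2.4 (Non-identifiability from dependent patterns).** *Let $\mathbf c\in\mathbb R^p$ with $\|\mathbf c\|_1<1/2$. There are contractive, piecewise linear models $F^+$ and $F^-$ such that*
$$d_{\rm TV}(P_J^+,P_J^-)=\Big|\sum_{i\in J}c_i\Big|\qquad\text{for every }J\subseteq[p].$$
*They have the same graph, in which each node with $c_i=0$ is isolated. In particular, a design that identifies all models has $\operatorname{rank}B=p$.*

The theorem also limits prediction. A design can determine the distribution in a new context $J$, for all models, only if the indicator vector of $J$ lies in the column span of $B$.

**Example 2.5.** Take $p=4$ and intervene on $\{3,4\}$ and on $\{2,4\}$. Then
$$B=\begin{pmatrix}1&1&1\\1&1&0\\1&0&1\\1&0&0\end{pmatrix}.$$
The patterns are distinct, so linear models are identified. However, $\mathbf b_1-\mathbf b_2-\mathbf b_3+\mathbf b_4=0$. For $\mathbf c=\frac1{10}(1,-1,-1,1)$, the models $F^\pm$ agree in all three contexts. They are at distance $1/10$ under each single-node intervention, and at distance $1/5$ under the intervention on $\{2,3\}$.

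For the converse, call a design *triangular* if the nodes can be ordered as $\pi_1,\dots,\pi_p$ so that, for each $t$, some context $J$ satisfies $\pi_t\in J\subseteq\{\pi_1,\dots,\pi_t\}$.

**Theorem 2.6 (Identifiability from independent patterns).**

1. *A triangular design identifies all models.*
2. *A design with $\operatorname{rank}B=p$ identifies the analytic models.*
3. *A design of Kruskal rank at least $2d+1$ identifies the analytic models with at most $d$ children per node. If the graph is known, Kruskal rank $d+1$ suffices.*

**Corollary 2.7.** *The least number of intervention contexts that, together with the observational context, identify all models on $p$ variables is $p-1$.*

*Moreover, suppose a randomized procedure chooses at most $p-2$ intervention contexts adaptively and sees the exact distribution in each. For every $\eta>0$, there is a contractive, piecewise linear model that it recovers with probability at most $\eta$.*

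Sparse graphs interpolate between the logarithmic and linear regimes.

**Corollary 2.8.** *Let $1\le d<p$ and $r=\lceil d/2\rceil$. A design that identifies the models with at most $d$ parents and $d$ children per node has Kruskal rank at least $d+1$. Hence*
$$k-1\ \ge\ \max\Big\{d,\ \frac{\log\binom pr}{\log(r+1)}\Big\}.$$

For $d=1$ this is the bound $\log_2p$, and for $d=p-1$ it gives $p-1$. For $2\le m\le p$, Bshouty and Mazzawi [BM15] prove that there are binary matrices with $p$ rows, Kruskal rank at least $m$, and $O(m+m\log(p/m)/\log m)$ columns. So the sufficient conditions of Theorem 2.6 for analytic models can be met with a number of contexts of the order in Corollary 2.8.

The positive results depend on the variables lying on a line. For angles, such as phases of oscillators, replace $Q$ by the torus $(\mathbb R/\mathbb Z)^p$ and require each $\Psi_J$ to be an orientation-preserving diffeomorphism.

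**Theorem 2.9.** *For each nonempty $J_0\subseteq[p]$, there is a real-analytic model on the torus such that $P_J$ is uniform for all $J\neq J_0$, while $P_{J_0}$ is not uniform.*

The model $F(\mathbf x)=\mathbf x$ has no edges and is uniform in every context. So, for angles, none of the $2^p-1$ nontrivial distributions is determined by all the others.

### 2.4. Overview of the construction

For $F(\mathbf x)=\mathbf x+t\,h(\mathbf x)$, the density in context $J$ is
$$1+t\sum_{i\in J}w_i+O(t^2),\qquad w_i=\partial_ih_i .$$
Stacking the first-order terms over the contexts gives $\sum_iw_i\otimes\mathbf b_i$, an analogue of the precision tensor. The factors $w_i$ are much less constrained than the matrices $\mathbf v_i\otimes\mathbf v_i$: each need only integrate to zero in $x_i$. If $\sum_i c_i\mathbf b_i=0$, the choice $w_i=c_i\prod_\ell(1-2x_\ell)$ is therefore invisible to first order.

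The difficulty is to remove the higher-order terms in all contexts at once. We compare $\mathbf x+h$ with $\mathbf x-h$, which cancels the terms of even order. We then construct a compactly supported $h$ with $\partial_ih_i=c_iw$ whose Jacobian has rank at most two almost everywhere. This removes all terms of order three and above.

### 2.5. Related work

For acyclic graphs, logarithmic designs go back to Eberhardt, Glymour and Scheines [EGS05]; see also [HEH13]. They have been extended to linear causal representations [LJA26]. For linear cyclic models, even with confounding, logarithmically many contexts suffice by the pair condition of Hyttinen, Eberhardt and Hoyer [HEH12]. Hütter and Rigollet [HR20] give estimation rates in the unconfounded case.

The closest lower bound is due to Mokhtarian, Salehkaleybar, Ghassami and Kiyavash [MSGK23]. They show that determining a cyclic graph from the separation relations of its intervened graphs takes, in the worst case, as many experiments as there are nodes in its largest strongly connected component. Their bound concerns conditional independence information only. It applies equally to the graphs of linear Gaussian models, which Proposition 3.1 identifies from logarithmically many contexts. It therefore does not show that any two models have the same distributions.

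Nonlinear cyclic models are fitted to interventional data in [MH13] and, with contractive mechanisms and additive noise, in [SLM+23]. Matzkin [Mat08] studies their identification from exogenous regressors. The Jacobian formula in Lemma 3.2 is standard in this literature.

Bravo-Hermsdorff et al. [BWY+23] consider densities that factor into terms indexed by interventions. They show that a linear system in the design decides whether a new regime is a product of powers of observed ones. Our span condition resembles theirs. However, densities with feedback are determinants rather than products, and Theorem 2.4 excludes every identification formula.

Several of our tools are classical. Sawtooth perturbations with rank-one gradient, along which minors are affine, come from the calculus of variations [Mül99]. Theorem 2.6(1) adapts the uniqueness of the Rosenblatt transform [Ros52]. Parts (2) and (3) use a power series recursion of the kind used for Goursat problems. Theorem 2.9 is in the spirit of the parity examples for confounded acyclic models in [Ebe13].

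To our knowledge, the best previous lower bound for unconfounded cyclic models that holds against all methods was logarithmic. Corollary 2.7 replaces it with the exact value.

## 3. Interventional distributions

We first record that feedback alone costs nothing. This is the argument of [OWS26], with the observation that it does not need acyclicity.

**Proposition 3.1.** *Let $\mathbf x=\Lambda\mathbf x+\boldsymbol\epsilon$, where $\Lambda$ has zero diagonal and all principal minors of $\mathrm{Id}-\Lambda$ are nonzero. Suppose the noise variables are uncorrelated with positive variances in every context. If the patterns are distinct, then the covariance matrices $\Sigma_1,\dots,\Sigma_k$ determine $\Lambda$.*

*Proof.* Let $\mathbf v_i$ be the $i$-th row of $\mathrm{Id}-\Lambda$, written as a column, and let $\omega_i=1/\operatorname{Var}(\epsilon_i)$. An intervened variable equals its own noise. Hence
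$$T_j:=\Sigma_j^{-1}-\sum_{i\notin J_j}\frac{\mathbf e_i\mathbf e_i^{\mathsf T}}{(\Sigma_j)_{ii}}=\sum_{i\in J_j}\omega_i\mathbf v_i\mathbf v_i^{\mathsf T}.$$
Since $\mathbf v_\ell^{\mathsf T}\Sigma_1\mathbf v_i=\delta_{\ell i}/\omega_i$, we have $T_j\Sigma_1\mathbf v_i=B_{ij}\mathbf v_i$. The $\mathbf v_i$ form a basis and the patterns are distinct, so $\mathbf v_i$ spans the joint eigenspace with eigenvalues $\mathbf b_i$. Its $i$-th entry is one, which fixes the scale. ∎

For nonlinear models, the data are principal minors of one Jacobian. We write $\det_JM$ for the principal minor of $M$ on $J$.

**Lemma 3.2.** *If a model $F$ is Lipschitz, then $P_J$ has density $|\det_JDF|$.*

*Proof.* The map $\Psi_J$ is injective and Lipschitz, so the area formula [EG15] gives
$$P_J(A)=\operatorname{vol}\Psi_J(A)=\int_A|\det D\Psi_J|.$$
The rows of $D\Psi_J$ outside $J$ are rows of the identity matrix, so $\det D\Psi_J=\det_JDF$. ∎

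The next lemma supplies models, including polynomial ones with arbitrary graphs.

**Lemma 3.3.** *Let $g:[0,1]^p\to\mathbb R^p$ be a contraction in the $\ell_1$ norm, with $g_i(\mathbf x)=0$ whenever $x_i\in\{0,1\}$. Then $F(\mathbf x)=\mathbf x+g(\mathbf x)$ is a model, and $P_J$ has density $\det_J(\mathrm{Id}+Dg)$.*

*Proof.* Extend $g$ to $\mathbb R^p$ by clipping each coordinate of its argument to $[0,1]$. The extension is still a contraction. Thus $F_i$ is strictly increasing in $x_i$, and it equals $x_i$ when $x_i\notin(0,1)$. It follows that $\Psi_J(\mathbf x)\in Q$ if and only if $\mathbf x\in Q$.

By the Banach fixed point theorem, $\Psi_J$ is a bijection of $\mathbb R^p$, and hence of $Q$. The principal submatrices of $Dg$ have spectral radius less than one, so the minors in Lemma 3.2 are positive. ∎

## 4. Non-identifiability from dependent patterns

### 4.1. A sawtooth on the cross-polytope

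Fix an integer $N\ge1$. Let $\psi(s)$ be the distance from $s$ to $\frac1N\mathbb Z$ for $0\le s\le1$, and let $\psi(s)=0$ for $s\ge1$. Then $0\le\psi\le\frac1{2N}$, and $\psi'=\pm1$ almost everywhere on $(0,1)$.

The map $s\mapsto s-\psi(s)/2$ is an increasing piecewise linear bijection of $[0,\infty)$. Define $\tau$ by
$$\tau\big(s-\psi(s)/2\big)=\psi(s).$$
It is nonnegative and piecewise linear, with slopes $2$, $-2/3$ and $0$. For $a\geq 0$, the function $y\mapsto2y-\psi(a+y)$ is strictly increasing and vanishes at $y=\tau(a)/2$. Hence
$$\operatorname{sgn}\big(2y-\psi(a+y)\big)=\operatorname{sgn}\big(2y-\tau(a)\big)\qquad\text{for all }a,y\ge0.\tag{1}$$

**Definition 4.1.** For $\mathbf z\in\mathbb R^p$, write $y_i=|z_i|$, $\sigma_i=\operatorname{sgn}z_i$ and $s=\sum_iy_i$. Set
$$G_i=\begin{cases}\psi(s)&2y_i\ge\psi(s),\\ \tau(s-y_i)&2y_i\le\psi(s),\end{cases}\qquad H_i=\min\big(\{G_i\}\cup\{2y_\ell:\ell\ne i\}\big),$$
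and define $\phi:\mathbb R^p\to\mathbb R^p$ by
$$\phi_i(\mathbf z)=H_i\prod_{\ell\ne i}\sigma_\ell .$$

The two formulas for $G_i$ agree when $2y_i=\psi(s)$, by (1) with $a=s-y_i$.

**Lemma 4.2.** *The map $\phi$ is continuous and piecewise linear, vanishes for $\|\mathbf z\|_1\ge1$, and satisfies $|\partial_\ell\phi_i|\le2$. There is a function $w:\mathbb R^p\to\{0,\pm1\}$ such that, for every $C=\operatorname{diag}(\mathbf c)$ and every $J\subseteq[p]$,*
$$\det\nolimits_J(\mathrm{Id}+C\,D\phi)-\det\nolimits_J(\mathrm{Id}-C\,D\phi)=2w\sum_{i\in J}c_i\tag{2}$$
*almost everywhere. Moreover, $w\ne0$ almost everywhere on the set where $\|\mathbf z\|_1<1$ and $\min_\ell|z_\ell|>\frac1{4N}$.*

*Proof.* The function $H_i$ is continuous, nonnegative and piecewise linear. It vanishes when $z_\ell=0$ for some $\ell\ne i$, so $\phi_i$ is continuous across the sign changes. If $s\ge1$, then $G_i=\psi(s)=0$ and so $\phi_i=0$. Each piece of $H_i$ is a piece of $\psi(s)$, $\tau(s-y_i)$ or $2y_\ell$, which gives the bound on the derivatives.

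Discard a null set, so that the $y_\ell$ are positive and distinct, no $2y_\ell$ equals $\psi(s)$, and $\phi$ and $\psi$ are locally affine. The signs $\sigma_\ell$ are then locally constant. Put $\sigma=\prod_\ell\sigma_\ell$, so that $\phi_i=\sigma\sigma_iH_i$. Let $y_m$ be the smallest of the $y_\ell$. There are two cases, each of which holds on an open set.

*Case 1: $\psi(s)<2y_m$.* Then $H_i=G_i=\psi(s)$ for every $i$. Set $w=\sigma\psi'(s)$. We get
$$\partial_\ell\phi_i=w\,\sigma_i\sigma_\ell .$$
So $C\,D\phi$ has rank at most one and diagonal entries $c_iw$. Therefore
$$\det\nolimits_J(\mathrm{Id}\pm C\,D\phi)=1\pm w\sum_{i\in J}c_i,$$
which gives (2).

*Case 2: $2y_m<\psi(s)$.* Set $w=0$. Let $i\ne m$. Either $G_i=\psi(s)>2y_m$, or $2y_i<\psi(s)$ and (1) gives $G_i=\tau(s-y_i)>2y_i>2y_m$. In both situations $H_i=2y_m$, so $\phi_i$ depends locally on $z_m$ alone.

For the remaining coordinate we have $G_m=\tau(\sum_{\ell\ne m}y_\ell)$, so $\phi_m$ is locally independent of $z_m$. Thus $M=C\,D\phi$ has zero diagonal and vanishes outside row $m$ and column $m$. It follows that
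$$\det\nolimits_J(\mathrm{Id}\pm M)=\begin{cases}1-\sum_{i\in J\setminus\{m\}}M_{im}M_{mi}& m\in J,\\ 1& m\notin J.\end{cases}$$
This does not depend on the sign, which gives (2).

Finally, if $y_m>\frac1{4N}$ and $s<1$, then we are in Case 1 with $\psi'(s)=\pm1$. ∎

### 4.2. Indistinguishable models

*Proof of Theorem 2.4.* The case $\mathbf c=0$ is trivial. Otherwise, it suffices to construct the models on the support of $\mathbf c$ and put $F_i^\pm=x_i$ for the other nodes, since independent uniform coordinates do not change total variation distances. So assume every $c_i\neq0$.

By the Vitali covering theorem, finitely many disjoint closed $\ell_1$-balls in $Q$ can cover a volume as close to one as we wish. On a ball with center $\mathbf a$ and radius $r$, set
$$\tilde\phi(\mathbf x)=r\,\phi\Big(\frac{\mathbf x-\mathbf a}{r}\Big),\qquad\tilde w(\mathbf x)=w\Big(\frac{\mathbf x-\mathbf a}{r}\Big).$$
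Set both to zero outside the balls. Then $\tilde\phi$ is continuous and piecewise linear, and (2) holds for $\tilde\phi$ and $\tilde w$.

Let $\nu$ be the volume of $\{\tilde w\ne0\}$. By the last statement of Lemma 4.2, we can choose the balls and $N$ so that $\nu>2\|\mathbf c\|_1$. Define
$$g=\nu^{-1}C\tilde\phi,\qquad F^\pm(\mathbf x)=\mathbf x\pm g(\mathbf x).$$
Every column of $Dg$ has $\ell_1$ norm at most $2\|\mathbf c\|_1/\nu<1$. By Lemma 3.3, both $F^+$ and $F^-$ are models, and they have the same graph. By (2),
$$d_{\rm TV}(P_J^+,P_J^-)=\frac12\int_Q\frac{2|\tilde w|}{\nu}\Big|\sum_{i\in J}c_i\Big|=\Big|\sum_{i\in J}c_i\Big|.$$

It remains to check contractivity. The mechanism $f_i$ is obtained by solving $x_i\pm g_i(\mathbf x)=\epsilon_i$ for $x_i$. It is piecewise linear, with
$$|\partial_\ell f_i|=\frac{|\partial_\ell g_i|}{1\pm\partial_ig_i}.$$
In Case 1 the numerator is at most $|c_i|/\nu$ and the denominator is at least $1/2$. In Case 2 the numerator is at most $2|c_i|/\nu$ and the denominator is one. So $|\partial_\ell f_i|\le2|c_i|/\nu$ throughout, and these bounds sum over $i$ to less than one.

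If $\operatorname{rank}B<p$, choose $\mathbf c$ with $\mathbf c^{\mathsf T}B=0$ and $\|\mathbf c\|_1=2/5$. The two models then agree in every context of the design. Since $\sum_ic_i=0$, they are at distance $1/5$ in the context $\{i:c_i>0\}$. ∎

*Proof of Corollary 2.8.* Suppose some set of at most $d+1$ patterns is dependent. Theorem 2.4 gives two distinct models, with all edges inside that set, which the design does not distinguish. So the Kruskal rank is at least $d+1$, and $k\ge d+1$.

Since $2r\le d+1$, different sets of $r$ patterns have different sums. Each sum has first entry $r$ and all other entries in $\{0,\dots,r\}$. Hence $\binom pr\le(r+1)^{k-1}$. ∎

**Remark 4.3.** If a root may act through a threshold, then the graph itself is not identifiable when $k\le p-2$. Choose $\mathbf c\neq 0$ as above with $c_p=0$. Consider the system that follows $F^+$ when $x_p\le1/2$ and $F^-$ otherwise. It is discontinuous in $x_p$, but it is uniquely solvable under every intervention. Conditioning on $x_p$ shows that it agrees with $F^+$ in every context of the design. Node $p$ has children in this system and is isolated in $F^+$.

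## 5. Identifiability from independent patterns

A context determines one unknown mechanism once the other mechanisms active in it are known.

**Lemma 5.1.** *Let $F,F'$ be models with $P_J=P'_J$, and let $\ell\in J$. If $F_i=F'_i$ for all $i\in J\setminus\{\ell\}$, then $F_\ell=F'_\ell$.*

*Proof.* The homeomorphism $\Psi'_J\circ\Psi_J^{-1}$ of $Q$ preserves volume and fixes every coordinate except the $\ell$-th. On each line parallel to the $\ell$-th axis, it restricts to a homeomorphism $\xi$ of $(0,1)$.

By Fubini's theorem, on almost every line the interval $\xi((0,t))$ has length $t$ for all rational $t$. On such a line, $\xi$ is $t\mapsto t$ or $t\mapsto1-t$. By continuity this holds on every line, and by connectedness the same alternative holds on all of them. So $F'_\ell=F_\ell$ or $F'_\ell=1-F_\ell$. Both $F_\ell$ and $F'_\ell$ increase in $x_\ell$, which excludes the second option. ∎

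*Proof of Theorem 2.6.* Part (1) follows by applying Lemma 5.1 to $\pi_1,\dots,\pi_p$ in turn.

For parts (2) and (3), let $F,F'$ be analytic models that agree in every context of the design. We compare their Taylor series at the corner $0$.

Since $F_i$ is an increasing bijection of $(0,1)$ in $x_i$, it equals $0$ on the face $x_i=0$ and $1$ on the face $x_i=1$. As $\partial_iF_i(0)>0$, we can write $F_i=x_ie^{u_i}$ near $0$, with $u_i$ analytic. Then
$$DF=\operatorname{diag}(e^{u_i})\,(\mathrm{Id}+K),\qquad K_{i\ell}=x_i\,\partial_\ell u_i .$$
The principal minors of $DF$ are positive near $0$, and
$$\log\det\nolimits_JDF=\sum_{i\in J}(u_i+x_i\partial_iu_i)+\sum_{m\ge2}\frac{(-1)^{m-1}}m\operatorname{tr}\big((K_{JJ})^m\big).\tag{3}$$
Define $u'$ and $K'$ in the same way from $F'$. By Lemma 3.2, the series (3) is the same for $F$ and $F'$ whenever $J$ is in the design.

Suppose $\delta=u-u'$ is not constant. Let $\mathbf x^\alpha$ be a monomial of least positive degree $n$ that occurs in some $\delta_i$, and write $\delta_{i,\alpha}$ for its coefficient in $\delta_i$.

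The entries of $K$ and $K'$ vanish at $0$, and those of $K-K'$ vanish to order at least $n$. Hence, for $m\ge2$, the entries of $(K_{JJ})^m-(K'_{JJ})^m$ vanish to order at least $n+1$. Comparing the coefficients of $\mathbf x^\alpha$ in (3), over all contexts, gives
$$\sum_{i=1}^p(1+\alpha_i)\,\delta_{i,\alpha}\,\mathbf b_i=0.\tag{4}$$
This is a nontrivial relation among the patterns, which is impossible in part (2).

For part (3), choose $\ell$ with $\alpha_\ell>0$. If $\delta_{i,\alpha}\ne0$, then $i=\ell$ or $i$ is a child of $\ell$ in one of the two models. So (4) involves at most $2d+1$ patterns, and at most $d+1$ if the graphs coincide. This contradicts the assumption on the Kruskal rank.

Therefore $\delta$ is constant. We get $F_i=e^{\delta_i}F'_i$ near $0$, and hence on $[0,1]^p$ by analytic continuation. Evaluating at $x_i=1$ gives $\delta_i=0$. ∎

*Proof of Corollary 2.7.* The contexts $\{1,\dots,t\}$, for $t=1,\dots,p$, form a triangular design, and the one with $t=p$ is observational. So $p-1$ intervention contexts suffice. With fewer, we have $\operatorname{rank}B<p$ and Theorem 2.4 applies.

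For the adaptive statement, consider the finitely many families of at most $p-1$ subsets of $[p]$. For each family, choose a vector $\mathbf c$ orthogonal to the indicator vectors of its members, with $\|\mathbf c\|_\infty=\frac1{4p}$. Assign $n$ closed $\ell_1$-balls in $Q$ to each chosen vector, with all balls disjoint.

On a ball with vector $\mathbf c$, center $\mathbf a$ and radius $r$, put
$$g(\mathbf x)=\pm\, r\,C\phi\Big(\frac{\mathbf x-\mathbf a}{r}\Big),$$
using an independent fair sign for each ball. Put $g=0$ elsewhere. As in Section 4.2, $\mathbf x+g(\mathbf x)$ is a piecewise linear model. It is contractive because $|\partial_\ell f_i|\le\frac1{2p}$. Different choices of signs give different models.

By (2), the distribution $P_J$ depends only on the signs of those balls with $\sum_{i\in J}c_i\ne0$. Reveal these signs to the procedure whenever it uses context $J$. After at most $p-1$ contexts, counting the observational one, at least $n$ signs remain unrevealed. Given everything revealed, they are still independent and fair.

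The procedure therefore succeeds with probability at most $2^{-n}$ on average over the signs, and hence for some fixed choice of signs. Take $n\ge\log_2(1/\eta)$. ∎

## 6. Angle-valued variables

On the torus, we close an acyclic linear system with one nonlinear term. The resulting loop has gain zero in every context but one.

*Proof of Theorem 2.9.* Relabel so that $J_0=\{1,\dots,m\}$. Define an integer matrix $L$ and an integer linear form $\lambda$ by
$$(L\mathbf x)_i=\begin{cases}x_1& i=1,\\ x_i-x_{i-1}&1<i\le m,\\ x_i-x_m+\sum_{m<\ell<i}x_\ell& i>m,\end{cases}\qquad\lambda(\mathbf x)=x_m-\sum_{\ell>m}x_\ell .$$
Let $\theta(s)=\frac1{4\pi}\sin2\pi s$, and set
$$F(\mathbf x)=L\mathbf x+\theta(\lambda(\mathbf x))\,\mathbf e_1 .$$

Let $L_J$ be $L$ with the rows outside $J$ replaced by rows of the identity. It is an integer lower triangular matrix with unit diagonal, so it is a volume-preserving automorphism of the torus. If $1\notin J$, then $\Psi_J=L_J$ and $P_J$ is uniform.

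Now let $1\in J$. Put $\mathbf v=L_J^{-1}\mathbf e_1\in\mathbb Z^p$ and $\gamma=\lambda(\mathbf v)\in\mathbb Z$. The entries of $\mathbf v$ outside $J$ are zero, and forward substitution gives three cases.

- If $J\not\supseteq J_0$, then $v_i=0$ for all $i\ge m$, so $\gamma=0$.
- If $J=J_0$, then $\mathbf v$ is the indicator vector of $J_0$, so $\gamma=1$.
- If $J\supsetneq J_0$, then $v_m=1$, the first $i>m$ in $J$ has $v_i=1$, and all other entries beyond $m$ vanish. So $\gamma=0$.

We have
$$\Psi_J(\mathbf x)=L_J\big(\mathbf x+\theta(\lambda(\mathbf x))\,\mathbf v\big).$$
To invert the inner map at $\mathbf y$, solve $s+\gamma\theta(s)=\lambda(\mathbf y)$ on the circle and set $\mathbf x=\mathbf y-\theta(s)\mathbf v$. There is exactly one solution, because $|\gamma\theta'|\le1/2$.

Hence $\Psi_J$ is a diffeomorphism with Jacobian determinant $1+\frac\gamma2\cos2\pi\lambda(\mathbf x)$. This is the density of $P_J$, and it is constant exactly when $J\ne J_0$. ∎

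## 7. Conclusion

The linear relations among the rows of the intervention-pattern matrix limit which feedback systems a design can resolve. Linear models are sensitive only to relations between two patterns. Nonlinear feedback among $m$ variables can hide in any relation among $m$ patterns. This raises the optimal number of intervention contexts from $\lceil\log_2p\rceil$ to $p-1$.

The count is exact, but we have not classified all identifying designs. We proved that rank $p$ is sufficient when the design is triangular or the models are analytic up to the boundary. We do not know whether it is sufficient in general. Our indistinguishable real-valued pairs are piecewise linear, and for smooth real-valued models we exhibited the obstruction only to first order. The noise in these pairs is also not additive, so the number of contexts needed for real-valued cyclic additive noise models remains open.
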